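\documentclass[10pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title[The Gibbs sampler for the 2-D Ising model via spin reversal]
{The convergence rate of the Gibbs sampler for the 2-D Ising model via spin reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the bound of Franke and Helali (2018) for the second
largest eigenvalue of the Gibbs sampler for the Ising model on the $n\times n$
square with free boundary condition. This eigenvalue has an odd eigenfunction,
so it suffices to join each configuration to its opposite, and this can be done
with exactly one path through each directed edge. The proof holds for every
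size and every temperature $T$, and it lowers the exponent in the bound from
$2(2n+1)/T$ to $2(n+1)/T$.
\end{abstract}

\maketitle

\section*{Introduction}

The two-dimensional Ising model places a spin $\pm1$ on each of the $N=n^2$
sites of a square lattice. We number the sites $1,\dots,N$ row by row, each row
from left to right. When $i$ and $j$ are nearest neighbors we write $i\sim j$
and call $\{i,j\}$ a bond. With free boundary condition and temperature $T>0$,
a configuration has probability
$$
\pi(x)=\frac1{Z_T}\exp\Big\{\frac1T\sum_{\{i,j\}:\,i\sim j}x_ix_j\Big\},
\qquad x\in\chi=\{-1,1\}^N,
$$
where $Z_T$ normalizes the total mass to one. One step of the Gibbs sampler of
Geman and Geman (see \cite{GG}) picks a site uniformly and redraws its spin from
$\pi$ conditioned on the other spins. Let $P$ be the transition matrix and put
$Q(x,y)=\pi(x)P(x,y)$. If $x^{(k)}$ denotes $x$ with the $k$-th spin reversed,
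then
\begin{equation}\label{flux}
Q(x,x^{(k)})=\frac1N\,\frac{\pi(x)\,\pi(x^{(k)})}{\pi(x)+\pi(x^{(k)})}
=Q(x^{(k)},x),
\end{equation}
and $Q(x,y)=0$ when $x$ and $y$ differ at more than one site. The chain is
reversible, irreducible and aperiodic. Hence $P$ is self-adjoint on $L^2(\pi)$,
with eigenvalues
$$
1=\beta_0>\beta_1\geq\cdots\geq\beta_{|\chi|-1}>-1 .
$$
The interest of $\beta^*=\max\{\beta_1,|\beta_{|\chi|-1}|\}$ comes from the
following estimate in total variation (see \cite{DS}), which we recall only as
motivation.

\begin{theo}[Diaconis and Stroock 1991]\label{thDS}
For an irreducible chain $P$ on a finite set $\chi$, reversible with respect to
$\pi$, one has
$$
4\,\|P^m(x,\cdot)-\pi\|_{var}^2\leq\frac{1-\pi(x)}{\pi(x)}\,(\beta^*)^{2m}
\qquad(x\in\chi,\ m\geq1).
$$
\end{theo}

The usual way to bound $\beta_1$ is the path method of Jerrum and Sinclair (see
\cite{JS}) and of Diaconis and Stroock (see \cite{DS}). One joins every pair of
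configurations by a path of transitions and estimates the total weight of the
paths that use a given transition. Ingrassia (see \cite{I}) applied it to
general Gibbs samplers, and Shiu and Chen (see \cite{SC}) to the
one-dimensional Ising model. In dimension two, Franke and Helali (see Theorem 2
and Corollary 1 in \cite{FH}) obtained
\begin{equation}\label{FHbound}
\beta_1\leq1-n^{-4}\exp\big\{-\tfrac2T(2n+1)\big\},
\end{equation}
and the same bound for $\beta^*$. Martinelli (see \cite{M2}) and Berger, Kenyon,
Mossel and Peres (see \cite{BKMP}) had given a shorter argument of this kind,
with a weaker constant.

In this paper we prove \eqref{FHbound} without having to sum over the paths
through a transition. An observation of Peres (see Lemma 3 in Nacu \cite{N})
implies that $\beta_1$ has an eigenfunction with $f(-x)=-f(x)$. Then
$2f(x)=f(x)-f(-x)$, so we need only a path from $x$ to $-x$. We keep from the
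path method the row by row order and the use of the Cauchy--Schwarz inequality
along a path. Our contribution is the restriction to opposite pairs.

Section 1 describes the paths and states the results. Section 2 compares the
argument with earlier ones and Section 3 concludes. All proofs are in Section 4.
They use nothing beyond the spectral theorem for symmetric matrices.

\section{Main result}

\subsection{Selection of paths}

Call a function $f$ on $\chi$ \emph{odd} if $f(-x)=-f(x)$ for all $x$. The
following lemma tells us which configurations have to be joined.

\begin{lem}\label{odd}
The eigenvalue $\beta_1$ has an odd eigenfunction.
\end{lem}

It is proved in Section 4.1. To go from $x$ to $-x$ we reverse the spins in
order. For $0\leq k\leq N$ put
$$
\tau_kx=(-x_1,\dots,-x_k,\,x_{k+1},\dots,x_N).
$$
The path of $x$ is
$$
x=\tau_0x\ \to\ \tau_1x\ \to\ \cdots\ \to\ \tau_Nx=-x .
$$
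A directed edge $(z,z^{(k)})$ lies on exactly one of these paths, the one with
$x=\tau_{k-1}z$.

\subsection{Geometric bound for the second largest eigenvalue}

The only estimate we need compares the weight of a configuration with the flux
through an edge of its own path.

\begin{prop}\label{edge}
For all $x\in\chi$ and $1\leq k\leq N$,
$$
\pi(x)\leq2N\,e^{2(n+1)/T}\,Q(\tau_{k-1}x,\tau_kx).
$$
\end{prop}

It is proved in Section 4.2. In Section 4.3 we combine it with
Lemma~\ref{odd} and obtain the main theorem, which contains \eqref{FHbound}.

\begin{theo}\label{main}
For all $n\geq1$ and $T>0$,
$$
\beta_1\ \leq\ 1-n^{-4}\exp\big\{-\tfrac2T(n+1)\big\}
\ \leq\ 1-n^{-4}\exp\big\{-\tfrac2T(2n+1)\big\}.
$$
\end{theo}

\subsection{Bound for the second largest eigenvalue in absolute value}

Theorem~\ref{thDS} involves $\beta^*$ rather than $\beta_1$. It is known that
the Gibbs sampler with random choice of sites has no negative eigenvalue (see
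\cite{RU} and \cite{DGU}). We recall the reason in Section 4.4. This gives:

\begin{cor}\label{abs}
For all $n\geq1$ and $T>0$,
$$
\beta^*=\beta_1\leq1-n^{-4}\exp\big\{-\tfrac2T(n+1)\big\}.
$$
\end{cor}

\section{Comparison}

Franke and Helali (see \cite{FH}) sum $\pi(x)\pi(y)$ over all pairs whose path
uses a given edge. To do so they splice $x$ and $y$ into auxiliary
configurations, expand the energies and maximize over the edge, with separate
computations for the interior, the sides and the corners of the square. The
lower bound for $1-\beta_1$ in Theorem~\ref{main} exceeds theirs by the factor
$e^{2n/T}$.

The shortest earlier argument that we know is that of Berger, Kenyon, Mossel
and Peres (see Proposition 1.1 in \cite{BKMP}), which follows Martinelli (see
\cite{M2}). Consider a graph with $N$ sites and maximal degree $\Delta$,
numbered so that for each $k$ at most $\xi$ bonds join $\{1,\dots,k\}$ to its
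complement. In discrete time their result reads
$$
1-\beta_1\geq N^{-2}e^{-(4\xi+2\Delta)/T}.
$$
The factor $e^{-4\xi/T}$ also appears in the version used recently by Ganguly
and Gheissari (see \cite{GaGh}). For the square, $\xi=n+1$ and $\Delta=4$ give
$n^{-4}e^{-(4n+12)/T}$, which falls short of \eqref{FHbound}. That proof starts
from the general path bound, encodes the pairs using an edge injectively by
spliced configurations, compares the weights of four configurations, and sums
over the codes.

These steps all serve to control the many paths that share an edge. With one
path per edge they disappear, and what is left is the fact that reversing a
block of spins changes the energy only along its boundary. The one added
ingredient is Lemma~\ref{odd}, which involves no estimate and no geometry. It
does need ferromagnetic interactions and the symmetry $\pi(-x)=\pi(x)$, whereas
the method of \cite{BKMP} also applies with an external field or a fixed
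boundary condition.

Spin reversal is known to govern the slow relaxation of this model. At low
temperature, Marcelli and Martinelli (see \cite{MM}) showed that even functions
relax much faster than the chain as a whole. Martinelli (see \cite{M1}) and Cesi
et al.\ (see \cite{CGMS}) expressed the exponential decay rate of $1-\beta_1$
as $n\to\infty$, below the critical temperature, through the surface tension.
Those results are much deeper than ours, but they are asymptotic, while
Theorem~\ref{main} is explicit for all $n$ and $T$.

\section{Conclusion}

The bound of Franke and Helali follows from the paths that join each
configuration to its opposite, and these paths give about half of its exponent.
The square enters the proof only through the count $\xi\leq n+1$. The same proof
therefore gives $1-\beta_1\geq N^{-2}e^{-2\xi/T}$ for the ferromagnetic Ising
model without field on any finite graph.

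\section{Proof of the main result}

\subsection{Proof of Lemma \ref{odd}}

We adapt the argument of Peres, which shows that $\beta_1$ has an increasing
eigenfunction (see Lemma 3 in \cite{N}). Here $h$ is \emph{increasing} if
$h(x)\leq h(y)$ whenever $x\leq y$ coordinatewise.

We have $P=\frac1N\sum_kP_k$, where the update of site $k$ acts by
$$
P_kh(x)=p_k(x)\,h(x^{k,+})+(1-p_k(x))\,h(x^{k,-}),
\qquad
p_k(x)=\frac1{1+e^{-\frac2T\sum_{j\sim k}x_j}},
$$
and $x^{k,\pm}$ is $x$ with the $k$-th spin set to $\pm1$. If $h$ is
increasing, raising $x$ can only raise the two values $h(x^{k,\pm})$ and the
weight $p_k(x)$ of the larger one. So $P$ preserves increasing functions. It
preserves odd functions too, since $P(-x,-y)=P(x,y)$. Both properties pass to
$A=(I+P)/(1+\beta_1)$.

The magnetization $M(x)=\sum_ix_i$ is odd, so it has mean zero under $\pi$. On
functions of mean zero, the eigenvalues of the self-adjoint operator $A$ lie in
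$[0,1]$. Hence $A^mM$ converges, as $m\to\infty$, to an odd function $f$ with
$Af=f$, that is, $Pf=\beta_1f$.

To see that $f\neq0$, take any eigenfunction $g$ for $\beta_1$ with $|g|\leq1$.
Raising one spin adds $2$ to $M$, so $M+g$ and $M-g$ are increasing. Therefore
so are $f\pm g=\lim_mA^m(M\pm g)$. If $f$ were zero, both $g$ and $-g$ would be
increasing and $g$ would be constant, contradicting $\beta_1<1$. \qed

\subsection{Proof of Proposition \ref{edge}}

Let $0\leq l\leq N$. Passing from $x$ to $\tau_lx$ changes $x_ix_j$ only on the
bonds with $i\leq l<j$. Among these there is at most one vertical bond in each
column and at most one horizontal bond, namely $\{l,l+1\}$. Each product changes
by $\pm2$, so $\pi(x)\leq e^{2(n+1)/T}\pi(\tau_lx)$. Using this for $l=k-1$ and
$l=k$, we get from \eqref{flux}
$$
\frac{\pi(x)}{Q(\tau_{k-1}x,\tau_kx)}
=N\Big(\frac{\pi(x)}{\pi(\tau_{k-1}x)}+\frac{\pi(x)}{\pi(\tau_kx)}\Big)
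\leq2N\,e^{2(n+1)/T},
$$
as claimed. \qed

\subsection{Proof of Theorem \ref{main}}

Let $f$ be an odd eigenfunction for $\beta_1$ with $\sum_x\pi(x)f(x)^2=1$.
Expanding the square gives
\begin{equation}\label{dirichlet}
\sum_{z,y}Q(z,y)\big(f(z)-f(y)\big)^2
=2-2\sum_z\pi(z)f(z)Pf(z)=2(1-\beta_1).
\end{equation}
Now apply the Cauchy--Schwarz inequality along the path of $x$, then
Proposition~\ref{edge} with the bijective change of variable $z=\tau_{k-1}x$,
and finally \eqref{dirichlet}:
\begin{align*}
4=\sum_x\pi(x)\big(f(x)-f(-x)\big)^2
&\leq N\sum_{k=1}^N\sum_x\pi(x)\big(f(\tau_{k-1}x)-f(\tau_kx)\big)^2\\
&\leq2N^2e^{2(n+1)/T}\sum_{k=1}^N\sum_zQ(z,z^{(k)})\big(f(z)-f(z^{(k)})\big)^2\\
&=4N^2e^{2(n+1)/T}\,(1-\beta_1).
\end{align*}
Since $N^2=n^4$, this is the first inequality of the theorem. The second holds
because $n+1\leq2n+1$. \qed

\subsection{Proof of Corollary \ref{abs}}

Each $P_k$ is the conditional expectation given the spins other than the $k$-th,
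hence an orthogonal projection in $L^2(\pi)$. Their average $P$ is therefore
positive semidefinite. So $\beta^*=\beta_1$, and Theorem~\ref{main} applies. \qed

\end{document}
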